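# Linear convergence of a stochastic three-term conjugate gradient method for regularized sigmoid classification under every bounded data distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**
Linear rates for stochastic conjugate gradient methods in non-convex learning are usually derived from the Polyak–Łojasiewicz (PL) condition, which the standard sigmoid test models can violate. We show that on these models the randomness of the training sample provides a substitute. Draw $m$ independent samples from any distribution on the unit ball, in any dimension, and fix the $\ell_2$ regularization coefficient $\sigma>0$. Let $\delta\ge(\log m)^C/\sqrt m$, where $C$ is a large constant depending only on the loss and on $\sigma$. With probability at least $1-\delta$, all Hessian eigenvalues at all stationary points of the empirical risk have modulus at least $\delta/(\sqrt m(\log m)^C)$. On the same event, the PL inequality holds everywhere once the optimal value is replaced by the nearest of at most $(\log m)^C$ levels. The power $m^{-1/2}$ is optimal. As a consequence, a variance-reduced three-term conjugate gradient method converges linearly to a stationary point. It reaches gradient norm $\varepsilon$ with an expected $m\delta^{-1}\log(1/\varepsilon)$ sample gradients, up to powers of $\log m$. Nothing is assumed about the population risk, and the objective is not perturbed.

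**Keywords** Empirical risk minimization · Sigmoid loss · Stochastic conjugate gradient · Polyak–Łojasiewicz condition · Linear convergence

## 1 Introduction

A linear classifier is trained on feature vectors $u_i\in\mathbb R^d$ and labels $v_i\in\{-1,1\}$. With $a_i=v_iu_i$, the regularized empirical risk is

$$F(\omega)=\frac1m\sum_{i=1}^mF_i(\omega),\qquad F_i(\omega)=f(\omega;a_i),\qquad f(\omega;a)=\phi(a^T\omega)+\frac\sigma2\|\omega\|^2. \tag{1.1}$$

Sigmoid losses such as $\phi(z)=1-\tanh z$ are robust to outliers but make $F$ non-convex. They are a standard benchmark for variance reduction (Allen-Zhu and Hazan 2016; Ouyang et al. 2024).

For general smooth finite sums, recursive gradient estimators find a point with $\|\nabla F\|\le\varepsilon$ using $O(m+\sqrt m\,\varepsilon^{-2})$ sample gradients (Fang et al. 2018; Li et al. 2021), and this is optimal (Peng et al. 2026). To obtain a linear rate one usually adds the PL condition (Karimi et al. 2016),

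$$F(\omega)-\inf F\le\Omega\|\nabla F(\omega)\|^2 . \tag{1.2}$$

One saddle point is enough to violate (1.2), and problem (1.1) can have saddle points. This paper proves a linear rate for (1.1) without assuming (1.2) or any statistical model for the labels.

### 1.1 Conjugate gradient method

The stochastic conjugate gradient methods CGVR (Jin et al. 2018) and SCGA (Kou and Yang 2022) were analyzed under strong convexity. Aiming at weaker assumptions, Ouyang et al. (2024) proposed SATCG, studied it under (1.2), and tested it on (1.1). Their direction is a damped form of the three-term formula of Zhang et al. (2007). For gradient estimates $G_s$, differences $Y_s=G_s-G_{s-1}$ and parameters $\mu_1,\mu_2>0$, it is $P_0=-G_0$ and

$$P_s=-G_s+\frac{(G_s^TY_s)P_{s-1}-(G_s^TP_{s-1})Y_s}{\mu_1\|Y_s\|\|P_{s-1}\|+\mu_2\|Y_s\|\|G_s\|+\|G_{s-1}\|^2}. \tag{1.3}$$

The fraction is orthogonal to $G_s$ and has norm at most $2\|G_s\|/\mu_1$. This gives their sufficient descent and trust region properties:

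$$G_s^TP_s=-\|G_s\|^2,\qquad \|P_s\|\le\Lambda\|G_s\|,\qquad \Lambda=1+2/\mu_1. \tag{1.4}$$

### 1.2 Landscape of the empirical risk

The closest earlier work is that of Mei et al. (2018). They show that if the stationary points of the population risk are quantitatively nondegenerate, then so are those of the empirical risk for large samples. They verify the hypothesis for well-specified classification models. Qu et al. (2018) obtain linear rates for variance-reduced methods in that setting, and Foster et al. (2018) combine gradient domination of the population risk with dimension-free concentration of gradients. Montanari and Saeed (2026) study when the landscape becomes trivial as dimension and sample size grow together.

All these results need a favorable population. Smoothed analyses instead perturb the problem at random (Anagnostides and Sandholm 2024; Cortild and Cartis 2026). Here the population risk may be degenerate, and the function being minimized is exactly (1.1).

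## 2 Inspiration and algorithm

Concentration arguments treat sampling noise as an error that must stay below the curvature of the population risk. When that curvature vanishes, the noise can help: a random tilt along a flat direction destroys the degeneracy. We will show that for sigmoid losses every flat direction at a stationary point carries noise, whatever the distribution.

Following the strongly Morse condition of Mei et al. (2018), we measure nondegeneracy by

$$\lambda(F)=\min_{\omega\in\mathbb R^d,\ \|v\|=1}\max\{\|\nabla F(\omega)\|,\ \|\nabla^2F(\omega)v\|\}. \tag{2.1}$$

From a lower bound on $\lambda(F)$ we will derive

$$\operatorname{dist}(F(\omega),\mathcal V)\le\Omega\|\nabla F(\omega)\|^2\qquad\text{for all }\omega\in\mathbb R^d, \tag{2.2}$$

where $\mathcal V\subset\mathbb R$ is a small finite set and $\Omega$ is about $\sqrt m$. A recursive estimator can take about $\sqrt m$ steps for the cost of one pass over the data, which matches this value of $\Omega$.

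We keep the direction (1.3) and change the other two parts of SATCG. Its SAGA estimator is replaced by the SARAH estimator of Nguyen et al. (2017), which Huang et al. (2023) also combined with conjugate directions. Its line search requires $G^TP+\sigma_1\|P\|^2\le-\sigma_2\|G\|^2$ with $\sigma_1+\sigma_2>1$. Since (1.4) implies $\|P\|\ge\|G\|$, for $\sigma_1\ge0$ this can hold only when $G=0$. We therefore use an acceptance test at the end of each inner loop.

Let $L=\sigma+\sup_{\mathbb R}|\phi''|$, $b=\lceil\sqrt m\rceil$ and $\alpha=1/(60\Lambda^2L)$.

**Algorithm 1** RTCG (recursive three-term conjugate gradient)

Choose $\omega_0$. For $k=0,1,\dots$:

1. Compute $g=\nabla F(\omega_k)$. If $g=0$, stop and regard the sequence as constant from then on.
2. Set $x_0=\omega_k$, $G_0=g$, $P_0=-g$.
3. For $s=1,2,\dots$, draw a batch $I_s$ of $b$ independent uniform indices, set
$$x_s=x_{s-1}+\alpha P_{s-1},\qquad G_s=G_{s-1}+\frac1b\sum_{i\in I_s}\big(\nabla F_i(x_s)-\nabla F_i(x_{s-1})\big),$$
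and compute $P_s$ by (1.3). Leave the loop at the first index $s=\tau$ for which
$$\|G_s\|\le\|g\|/4\qquad\text{or}\qquad S_s:=\sum_{j=0}^{s-1}\|G_j\|^2\ge b\|g\|^2 .$$
4. Set $\omega_{k+1}=x_\tau$ if one of the following tests holds. Otherwise return to step 2.
$$\|\nabla F(x_\tau)\|\le\|g\|/2\quad\text{and}\quad F(x_\tau)\le F(\omega_k), \tag{2.3}$$
$$F(x_\tau)\le F(\omega_k)-\tfrac12\alpha b\|g\|^2. \tag{2.4}$$

The first exit rule in step 3 is that of SARAH+ (Nguyen et al. 2017).

Section 3 proves the results on the landscape and on Algorithm 1. Section 4 applies them to three learning models and shows that the powers of $m$ in the landscape results are optimal.

### 2.1 Contribution

The following statements concern independent samples in the unit ball, a fixed $\sigma>0$, and a loss satisfying Assumption 3.2 below. They hold with probability at least $1-\delta$ for $\delta\ge(\log m)^C/\sqrt m$, uniformly over distributions and dimensions. Powers of $\log m$ are omitted.

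◇ All stationary points are nondegenerate, with $\lambda(F)$ at least $\delta/\sqrt m$ (Theorem 3.1).

◇ Inequality (2.2) holds with polylogarithmically many levels and $\Omega=\sqrt m/\delta$ (Theorem 3.2).

◇ RTCG converges linearly to a stationary point from every starting point. Its expected cost is $m\delta^{-1}\log(1/\varepsilon)$, in place of the general bound $m+\sqrt m\,\varepsilon^{-2}$ (Theorem 3.3).

The exponent $C$ grows with $1/\sigma$. These are large-sample results for fixed regularization, and they give no useful numerical bound at values such as $\sigma=10^{-5}$.

## 3 Features of the empirical risk and convergence of RTCG

**Assumption 3.1** The vectors $a_1,\dots,a_m$, with $m\ge3$, are independent and have a common distribution $\pi$ on the unit ball of $\mathbb R^d$.

**Assumption 3.2** The loss $\phi:\mathbb R\to\mathbb R$ extends to a bounded holomorphic function on a strip $|\operatorname{Im}z|<\rho_0$. For all real $z$,

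$$\phi'(z)\ne0\qquad\text{and}\qquad z\phi''(z)/\phi'(z)<1. \tag{3.1}$$

Throughout, $c$ and $C$ are positive constants that depend only on $\phi$ and $\sigma$ and may change between occurrences. We write $X\lesssim Y$ for $X\le(\log m)^CY$. In the proofs we may assume that $m$ exceeds such a constant, since for smaller $m$ the theorems become vacuous when $C$ is increased.

For a distribution $\pi'$ on the unit ball let $R_{\pi'}(\omega)=E_{a\sim\pi'}f(\omega;a)$. Thus $F=R_{\hat\pi}$ for the empirical distribution $\hat\pi$. The gradient of $R_{\pi'}$ is $L$-Lipschitz and its Hessian is $C$-Lipschitz. Moreover,

$$\sigma\|\omega\|\le\|\nabla R_{\pi'}(\omega)\|+\sup_{\mathbb R}|\phi'|. \tag{3.2}$$

Hence every point with gradient norm at most $1$ lies in the ball of radius $R_0=(1+\sup_{\mathbb R}|\phi'|)/\sigma$.

### 3.1 Flat directions carry noise

For unregularized half-space learning, Daneshmand et al. (2018) used the inequality $|\phi''|\le C|\phi'|$ to bound the second moment of the sample gradient along directions of negative curvature. We need a bound on the variance along directions of zero curvature. This is where the second part of (3.1) enters.

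**Lemma 3.1** *There is $\nu\in(0,1]$, depending only on $\phi$ and $\sigma$, with the following property. If $\|v\|=1$, $\|\nabla R_\pi(\omega)\|\le\nu$ and $\|\nabla^2R_\pi(\omega)v\|\le\nu$, then*
$$\operatorname{Var}_{a\sim\pi}\big(v^T\nabla f(\omega;a)\big)\ge\nu^2 .$$

**Proof** Let $\theta=\phi''/\phi'$. By (3.1) there are $A,c_0>0$ with $|\theta(z)|\le A$ and $z\theta(z)\le1-c_0$ for $|z|\le R_0$. Put $z=a^T\omega$, $\kappa=\omega^Tv$ and
$$X=v^T\nabla f(\omega;a)=\phi'(z)a^Tv+\sigma\kappa .$$
Then $|z|\le\|\omega\|\le R_0$ and $\phi''(z)a^Tv=\theta(z)(X-\sigma\kappa)$. Therefore
$$\nabla^2R_\pi(\omega)v=w+E[\theta(z)Xa],\qquad w:=\sigma v-\sigma\kappa E[\theta(z)a],$$
and $\|w\|\le\nu+A\,E|X|$.

Since $\omega^Tw=\sigma\kappa(1-E[z\theta(z)])$, we have $\sigma|\kappa|\le R_0\|w\|/c_0$. It follows that
$$\sigma\le\|w\|+A\sigma|\kappa|\le(1+AR_0/c_0)(\nu+A\,E|X|).$$
We know that $|EX|\le\nu$. If $\operatorname{Var}X<\nu^2$, then $E|X|\le2\nu$ and $\sigma\le(1+AR_0/c_0)(1+2A)\nu$. This is false for small enough $\nu$. ∎

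### 3.2 Reduction to polynomials in few variables

We remove the dimension by a Lyapunov–Schmidt reduction. Let $M=\sup_{\mathbb R}|\phi''|$ and $r=\min\{d,\lceil4M/\sigma\rceil\}$. Let $U\cong\mathbb R^r$ be spanned by $r$ leading eigenvectors of $\Sigma=E_\pi aa^T$, and write $\omega=(x,y)\in U\times U^\perp$. Since $\operatorname{tr}\Sigma\le1$, every unit vector $v\in U^\perp$ satisfies $Mv^T\Sigma v\le\sigma/4$.

Call a distribution $\pi'$ on the unit ball *adapted* if $ME_{\pi'}(a^Tv)^2\le\sigma/2$ for all such $v$. In that case $R_{\pi'}(x,\cdot)$ is $\sigma/2$-strongly convex, and we define
$$\Gamma_{\pi'}(x)=\big(x,\ \arg\min_yR_{\pi'}(x,y)\big),\qquad \Phi_{\pi'}=R_{\pi'}\circ\Gamma_{\pi'} .$$
Omitting the subscript, the optimality condition and its derivative give

$$\nabla R(\Gamma(x))=(\nabla\Phi(x),0),\qquad \nabla^2R(\Gamma(x))\,\Gamma'(x)e=(\nabla^2\Phi(x)e,0),\qquad\|\Gamma'(x)e\|\ge\|e\|. \tag{3.3}$$

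For $\omega=(x,y)$, strong convexity gives

$$\|\omega-\Gamma(x)\|\le\frac2\sigma\|\nabla_yR(\omega)\|,\qquad 0\le R(\omega)-\Phi(x)\le\frac1\sigma\|\nabla_yR(\omega)\|^2. \tag{3.4}$$

**Lemma 3.2** *There are $\rho\in(0,1]$ and $C_0$, depending only on $\phi$ and $\sigma$, such that the following holds for every adapted $\pi'$ and every real $x_0$ with $\|x_0\|\le R_0$. The map $\Gamma_{\pi'}$ and the functions $f(\Gamma_{\pi'}(\cdot);a)$, $\|a\|\le1$, extend holomorphically to the complex ball $\|x-x_0\|<\rho$ and are bounded there by $C_0$.*

**Proof** Write $\Gamma(x_0)=(x_0,y_0)$. The equation $\nabla_yR=0$ gives $\|y_0\|\le R_0$.

Extend $f$ to complex $\omega$ as $\phi(a^T\omega)+\sigma\omega^T\omega/2$. By Cauchy's estimates, $\phi''$ and $\phi'''$ are bounded on $|\operatorname{Im}z|\le\rho_0/2$. So on $\|\operatorname{Im}\omega\|\le\rho_0/2$, the matrix $\nabla^2R=\sigma I+E[\phi''(a^T\omega)aa^T]$ is bounded and Lipschitz in operator norm, with constants independent of $d$.

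Let $H=\nabla^2_{yy}R(x_0,y_0)$, so that $\|H^{-1}\|\le2/\sigma$. For a small constant $\rho_1\le\rho_0/4$ and $\|x-x_0\|\le\rho_1$, the map
$$y\mapsto y-H^{-1}\nabla_yR(x,y)$$
is $\frac12$-Lipschitz on the complex ball $\|y-y_0\|\le\rho_1$. It moves $y_0$ by at most $C\|x-x_0\|$. If $\|x-x_0\|<\rho$ with $\rho\le\rho_1$ small, it is therefore a contraction of that ball.

The fixed point is a uniform limit of holomorphic functions of $x$. It is real for real $x$, so it extends the minimizer. The bounds follow. ∎

Cover the ball $\|x\|\le R_0$ of $U$ by at most $C$ closed cubes $Q$ of diameter $\rho/2$ with centers in that ball. Let $\|u\|_{C^2(Q)}$ be the largest value of $|u|$, $\|\nabla u\|$ and $\|\nabla^2u\|$ on $Q$.

Suppose that $u$ is holomorphic and bounded by $2C_0$ on the complex ball of radius $\rho$ about the center of $Q$. Let $\mathcal Tu$ be its Taylor polynomial of degree $D$ at that center. Cauchy's estimates bound $|u-\mathcal Tu|$ by $C2^{-D}$ on the ball of radius $\rho/2$, and then bound its derivatives on $Q$. We fix $D=\lceil C\log m\rceil$ so that

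$$\|u-\mathcal Tu\|_{C^2(Q)}\le m^{-3}. \tag{3.5}$$

For a polynomial $p$ of degree at most $D$, the Markov inequality for derivatives gives $\sup_Q\|\nabla p\|\le CD^2\sup_Q|p|$. In particular, $|p|$ is at least half its maximum on a subset of $Q$ of volume $cD^{-2r}$. Thus, for $p$ and $u$ as above,

$$\|p\|_{C^2(Q)}\lesssim\sup_Q|p|\lesssim\|p\|_{L^2(Q)},\qquad \|u\|_{C^2(Q)}\lesssim\sup_Q|u|+m^{-3}. \tag{3.6}$$

### 3.3 Nondegeneracy of all stationary points

We use three facts from real algebraic geometry (Basu et al. 2006).

- Fix the number of variables and of polynomials in a first-order formula over the reals, and let the degrees be at most $N\ge2$. The formula is equivalent to a quantifier-free one involving $N^{O(1)}$ polynomials of degree $N^{O(1)}$.
- The set defined by such a formula has $N^{O(1)}$ connected components.
- A semialgebraic function of one variable is $C^1$ outside a finite set.

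The bounds do not depend on the coefficients. The next lemma and its two uses below follow the approach of Yomdin (1983) to quantitative Sard and transversality theorems; see also Yomdin and Comte (2004).

**Lemma 3.3** *Fix a compact cube $\mathcal K\subset\mathbb R^n$ and an integer $l$. Let $\mathcal A\subset\mathbb R\times\mathcal K$ be defined by $l$ polynomial equations or weak inequalities of degree at most $N\ge2$, and let $T$ be its projection to $\mathbb R$. Then $T$ is a union of $N^{O(1)}$ intervals. There is a map $w:T\to\mathcal K$, of class $C^1$ outside a finite set, such that*
$$(z,w(z))\in\mathcal A\quad\text{for }z\in T,\qquad\int_T\|w'(z)\|\,dz\le N^{O(1)}.$$
*The implied constants depend only on $\mathcal K$ and $l$.*

**Proof** The first claim is the bound on components. Let $w(z)$ be the lexicographically smallest point of the compact fiber of $\mathcal A$ over $z$. By quantifier elimination, the graph of each coordinate $w_j$ is described by the signs of $N^{O(1)}$ nonzero polynomials of degree $N^{O(1)}$. A graph has empty interior, so it lies in the zero set of their product $q$.

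For all but finitely many values $\zeta$, the polynomial $q(\cdot,\zeta)$ is nonzero, so $w_j$ takes the value $\zeta$ at most $\deg q$ times. Since $w_j$ is bounded,
$$\int_T|w_j'|\,dz=\int\#\{z:w_j(z)=\zeta\}\,d\zeta\le N^{O(1)} .$$
Summing over $j$ completes the proof. ∎

We also use the following theorem of Zaitsev (1987). Let $X_1,\dots,X_m$ be independent centered vectors in $\mathbb R^K$ with $\|X_i\|\le B$. Let $Z$ be a centered Gaussian vector with the covariance of $\sum X_i$. For every Borel set $\mathcal B$ and every $h>0$,

$$\Pr\Big(\sum_iX_i\in\mathcal B\Big)\le\Pr\big(\operatorname{dist}(Z,\mathcal B)\le h\big)+c_1K^{5/2}\exp\Big(-\frac{h}{c_2K^{5/2}B}\Big), \tag{3.7}$$

where $c_1,c_2$ are absolute constants. The covariance may be singular.

**Lemma 3.4** *Let $p_1,\dots,p_m$ be independent and identically distributed real polynomials of degree at most $D$, bounded by $2C_0$ on one of the cubes $Q$. Let $\bar p$ be their average and $W(x,e)=\operatorname{Var}(e^T\nabla p_1(x))$. Let $\mathcal B_t$ be the set of polynomials $p$ of degree at most $D$ for which some $x\in Q$ and some unit vector $e$ satisfy*
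$$\|\nabla p(x)\|\le t,\qquad\|\nabla^2p(x)e\|\le t,\qquad W(x,e)\ge\nu^2/4 .$$
*Then $\Pr(\bar p\in\mathcal B_t)\lesssim t\sqrt m+1/\sqrt m$ for every $t>0$.*

**Proof** With the $L^2(Q)$ norm, the polynomials form a Euclidean space of dimension $K\le(D+1)^r\lesssim1$, and $\mathcal B_t$ is closed. Diagonalizing the covariance of $p_1$ gives polynomials $q_1,\dots,q_K$ such that
$$\tilde p=Ep_1+\frac1{\sqrt m}\sum_{j=1}^KZ_jq_j$$
has the mean and covariance of $\bar p$, where the $Z_j$ are independent standard normal variables. In particular, $W(x,e)=\sum_j(e^T\nabla q_j(x))^2$.

Apply (3.7) to $X_i=p_i-Ep_1$, with $h\lesssim1$ chosen to make the last term at most $1/m$. By (3.6),
$$\Pr(\bar p\in\mathcal B_t)\le\Pr(\tilde p\in\mathcal B_{t'})+1/m\qquad\text{for some }t'\lesssim t+1/m .$$

If $\tilde p\in\mathcal B_{t'}$, then after a possible change of the sign of $e$, some index $j$ satisfies $e^T\nabla q_j(x)\ge\nu/(2\sqrt K)$. Fix $j$ and condition on all the Gaussian variables except $Z_j$. Then $\tilde p=p+zq_j$, where $p$ is fixed and $z=Z_j/\sqrt m$ has density at most $\sqrt m$.

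Let $T$ be the set of $z$ for which there are $x\in Q$, $\|e\|=1$ and $\|w\|\le1$ with
$$\nabla p(x)+z\nabla q_j(x)=t'w,\qquad\|\nabla^2(p+zq_j)(x)e\|^2\le t'^2,\qquad e^T\nabla q_j(x)\ge\frac\nu{2\sqrt K}.$$
These conditions involve $3r+1$ variables and have degree at most $2D$. Lemma 3.3 gives a selection $(x(z),e(z),w(z))$ with $\int_T(\|x'\|+\|w'\|)\,dz\lesssim1$.

Differentiate the first condition in $z$ and multiply by $e^T$. Outside a finite set this gives
$$\frac\nu{2\sqrt K}\le e^T\nabla q_j(x)=t'e^Tw'-e^T\nabla^2(p+zq_j)(x)\,x'\le t'(\|w'\|+\|x'\|).$$
Integrating shows that $T$ has Lebesgue measure $\lesssim t'$. Hence $\Pr(z\in T)\lesssim t'\sqrt m$, and summing over $j$ proves the lemma. ∎

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, there is $C=C(\phi,\sigma)$ such that for all $d$, $\pi$, $m$ and $t>0$,*

$$\Pr\big(\lambda(F)\le t\big)\le(\log m)^C\Big(t\sqrt m+\frac1{\sqrt m}\Big). \tag{3.8}$$

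**Proof** We may assume $t\le m^{-1/2}$. Write $\Gamma=\Gamma_\pi$, $\Phi=\Phi_\pi$ and $\Psi=F\circ\Gamma$. The map $\Gamma$ is deterministic, so $\Psi$ is the average of the independent functions $\psi_i=f(\Gamma(\cdot);a_i)$, each with mean $\Phi$.

*Step 1: the reduced empirical risk is close to $\Psi$.* Let $\mathcal E$ be the event that $\hat\pi$ is adapted and that, on all the cubes,
$$|\Psi(x)-\Phi(x)|+\|\nabla F(\Gamma(x))-\nabla R_\pi(\Gamma(x))\|\le C\sqrt{(\log m)/m}.$$
The empirical second moment matrix satisfies $E\|\hat\Sigma-\Sigma\|_F^2\le1/m$, so $\hat\pi$ is adapted with probability at least $1-C/m$.

For independent centered vectors of norm at most $B$ in a Hilbert space, $\Pr(\|\sum_iX_i\|\ge h)\le2\exp(-h^2/(2mB^2))$ (Pinelis 1994). Apply this on a net of mesh $m^{-1/2}$ with at most $Cm^{r/2}$ points. The deviations are $C$-Lipschitz in $x$ by Lemma 3.2. We obtain $\Pr(\mathcal E)\ge1-C/m$.

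On $\mathcal E$ write $\hat\Gamma=\Gamma_{\hat\pi}$ and $\hat\Phi=\Phi_{\hat\pi}$. Since $\nabla_yR_\pi(\Gamma(x))=0$, inequality (3.4) gives $0\le\Psi-\hat\Phi\le C(\log m)/m$. By Lemma 3.2 and (3.6),

$$\|\hat\Phi-\Psi\|_{C^2(Q)}\lesssim\frac1m,\qquad\|\hat\Phi-\Phi\|_{C^2(Q)}\lesssim\frac1{\sqrt m}. \tag{3.9}$$

*Step 2: degeneracy passes to the reduced risk.* Suppose that $\mathcal E$ holds and $\lambda(F)\le t$. Let $\omega=(x,y)$ and $v=(v_x,v_y)$ attain the minimum in (2.1). By (3.2), $x$ lies in some cube $Q$. By (3.4), $\|\omega-\hat\Gamma(x)\|\le2t/\sigma$. With $H=\nabla^2F(\hat\Gamma(x))$, it follows that $\|\nabla\hat\Phi(x)\|\le Ct$ and $\|Hv\|\le Ct$.

The $y$-component of $Hv$ gives $\frac\sigma2\|v_y\|\le Ct+L\|v_x\|$, so $\|v_x\|\ge c$. Transposing the second identity of (3.3) gives $\nabla^2\hat\Phi(x)v_x=\hat\Gamma'(x)^THv$. Since $\|\hat\Gamma'(x)\|\le C$, the unit vector $e=v_x/\|v_x\|$ satisfies

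$$\|\nabla\hat\Phi(x)\|\le Ct,\qquad\|\nabla^2\hat\Phi(x)e\|\le Ct. \tag{3.10}$$

*Step 3: the direction $e$ carries noise.* By (3.9) and (3.10), both $\|\nabla\Phi(x)\|$ and $\|\nabla^2\Phi(x)e\|$ are at most $\nu$ for large $m$. By (3.3), Lemma 3.1 applies at $\Gamma(x)$ to the unit vector parallel to $\Gamma'(x)e$. Since $\|\Gamma'(x)e\|\ge1$, we get $\operatorname{Var}(e^T\nabla\psi_1(x))\ge\nu^2$, where the variance is taken with $x$ and $e$ held fixed.

Put $p_i=\mathcal T\psi_i$. Then $W(x,e)\ge\nu^2/4$ by (3.5). By (3.5), (3.9) and (3.10), the average $\bar p=\mathcal T\Psi$ belongs to $\mathcal B_{t_1}$ for a deterministic number $t_1\lesssim t+1/m$. Lemma 3.4 and a union bound over the cubes give

$$\Pr\big(\mathcal E^c\cup\{\lambda(F)\le t\}\big)\lesssim t\sqrt m+1/\sqrt m, \tag{3.11}$$

which proves (3.8). ∎

In fixed dimension, the argument applies beyond linear classifiers.

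**Corollary 3.1** *Let $f(\cdot;a)$ be any real loss that is holomorphic and bounded, uniformly in $a$, on a complex neighborhood of a compact set $\mathcal K\subset\mathbb R^d$. Let the samples be independent with any common distribution $\pi$. Suppose that at each stationary point of $R_\pi$ in $\mathcal K$, the kernels of $\nabla^2R_\pi$ and of $\operatorname{Cov}_\pi(\nabla f)$ meet only in $0$. Then (3.8) holds with the minimum in (2.1) restricted to $\mathcal K$ and with $C=C(f,\pi,\mathcal K)$.*

**Proof** Compactness gives the conclusion of Lemma 3.1 on $\mathcal K$ for some $\nu>0$. Repeat the preceding proof with $U=\mathbb R^d$, with $\Gamma$ and $\hat\Gamma$ equal to the identity, and with small cubes centered in $\mathcal K$. ∎

### 3.4 A PL inequality with finitely many levels

**Theorem 3.2** *Under Assumptions 3.1 and 3.2, there is $C=C(\phi,\sigma)$ such that for $(\log m)^C/\sqrt m\le\delta<1$, the following statements hold together with probability at least $1-\delta$.*

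*(a) The number $\lambda=\lambda(F)$ is at least $\delta/(\sqrt m(\log m)^C)$. For each $\omega$ with $\|\nabla F(\omega)\|<\lambda$ there is a stationary point $\omega_*$ with*

$$\|\omega-\omega_*\|\le\frac{\|\nabla F(\omega)\|}\lambda,\qquad|F(\omega)-F(\omega_*)|\le\frac{\|\nabla F(\omega)\|^2}{2\lambda}. \tag{3.12}$$

*(b) The function $F$ has at most $(\log m)^C$ stationary points.*

*(c) Inequality (2.2) holds with $|\mathcal V|\le(\log m)^C$ and $\Omega=(\log m)^C\sqrt m/\delta$.*

**Proof** Let $C_1$ be the exponent implicit in (3.11), and put $t=\delta/(2\sqrt m(\log m)^{C_1})$. If $C$ is large, then $t\ge1/m$, and the event $\mathcal E\cap\{\lambda>t\}$ has probability at least $1-\delta$. We work on this event.

(a) Let $g=\nabla F(\omega)$ and follow the Newton path $\omega'(u)=-\nabla^2F(\omega(u))^{-1}g$ from $\omega(0)=\omega$. Along it, $\nabla F(\omega(u))=(1-u)g$ has norm less than $\lambda$. By (2.1), the inverse Hessian then has norm at most $1/\lambda$. So the path exists on $[0,1]$, has speed at most $\|g\|/\lambda$, and ends at a stationary point. Integrating the speed and the derivative of $F$ gives (3.12).

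(b) Every stationary point has the form $\hat\Gamma(x)$, where $x$ lies in some cube $Q$ and $\nabla\hat\Phi(x)=0$. By (3.3), the singular values of $\nabla^2\hat\Phi(x)$ are at least $\lambda\ge1/m$. The third derivatives of $\hat\Phi$ are bounded on $Q$, so
$$\|\nabla\hat\Phi(\tilde x)\|\ge\frac{\|\tilde x-x\|}{2m}\qquad\text{for }\tilde x\in Q,\ \|\tilde x-x\|\le c/m .$$

Let $p=\mathcal T\hat\Phi$ and $\mathcal A=\{\tilde x\in Q:\|\nabla p(\tilde x)\|^2\le m^{-6}\}$. By (3.5), $\mathcal A$ contains $x$, and $\|\nabla\hat\Phi\|\le2m^{-3}$ on $\mathcal A$. Hence $\mathcal A$ misses the sphere of radius $c/m$ about $x$, and the component of $x$ contains no other stationary point. The set $\mathcal A$ has $D^{O(1)}\lesssim1$ components, which proves (b).

(c) Let $\gamma\in[t,1]$ be a power of $2$, and let $\omega=(x,y)$ satisfy $\|\nabla F(\omega)\|\le\gamma$. Take a cube $Q$ containing $x$ and put $p=\mathcal T\hat\Phi$. By (3.3)–(3.5), $|F(\omega)-p(x)|\le C\gamma$ and $p(x)$ belongs to
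$$T=\{p(\tilde x):\tilde x\in Q,\ \|\nabla p(\tilde x)\|^2\le C^2\gamma^2\}.$$

Lemma 3.3 gives a selection $x(z)$ on $T$ with $p(x(z))=z$. Differentiation gives $1\le C\gamma\|x'(z)\|$. Thus $T$ consists of $\lesssim1$ intervals of total length $\lesssim\gamma$. Taking all cubes into account, there is a set $\mathcal V_\gamma$ of $\lesssim1$ numbers such that
$$\|\nabla F(\omega)\|\le\gamma\quad\Longrightarrow\quad\operatorname{dist}(F(\omega),\mathcal V_\gamma)\le\gamma .$$

Let $\mathcal V$ consist of $0$, the stationary values of $F$, and the elements of these $O(\log m)$ sets. There are three cases.

- If $\|\nabla F(\omega)\|\le t$, then (2.2) follows from (3.12).
- If $t<\|\nabla F(\omega)\|\le1$, then $\operatorname{dist}(F(\omega),\mathcal V)\le2\|\nabla F(\omega)\|\le2\|\nabla F(\omega)\|^2/t$.
- If $\|\nabla F(\omega)\|>1$, then (3.2) gives $|F(\omega)|\le C\|\nabla F(\omega)\|^2$. ∎

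### 3.5 Linear convergence

**Lemma 3.5** *For any data in the unit ball, one execution of steps 2–4 of Algorithm 1 uses $O(m)$ sample values and gradients and is accepted with probability at least $1/2$. It always satisfies*

$$\|x_\tau-\omega_k\|\le b\|g\|/L,\qquad\|\nabla F(x_\tau)\|\le2b\|g\|. \tag{3.13}$$

**Proof** For $j<\tau$ we have $\|G_j\|>\|g\|/4$, so $\tau\le16b$. This gives the cost.

By (1.4), $\|G_s\|\le(1+L\alpha\Lambda)\|G_{s-1}\|\le2\|G_{s-1}\|$. Hence $S_\tau\le5S_{\tau-1}$ if $\tau\ge2$, and in every case $S_\tau\le5b\|g\|^2$. It follows that
$$\|x_\tau-\omega_k\|\le\alpha\Lambda\sqrt{\tau S_\tau}\le9\alpha\Lambda b\|g\|,$$
which implies (3.13).

The errors $e_s=G_s-\nabla F(x_s)$ form a martingale with $e_0=0$. The $s$-th increment has conditional second moment at most $(L\alpha\Lambda)^2\|G_{s-1}\|^2/b$. Therefore $E\|e_\tau\|^2\le5(L\alpha\Lambda)^2\|g\|^2$, and Doob's inequality gives
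$$\Pr\Big(\max_{s\le\tau}\|e_s\|>\frac{\|g\|}{16\Lambda}\Big)\le1280(L\alpha\Lambda^2)^2<\frac12 .$$

Outside this event, $\Lambda\|e_j\|\le\|G_j\|/4$ for $j<\tau$. Smoothness and (1.4) then give
$$F(x_{j+1})-F(x_j)\le-\alpha\|G_j\|^2+\alpha\Lambda\|e_j\|\|G_j\|+\tfrac12L\alpha^2\Lambda^2\|G_j\|^2\le-\tfrac12\alpha\|G_j\|^2 .$$
So $F(x_\tau)\le F(\omega_k)-\alpha S_\tau/2$. If $\|G_\tau\|\le\|g\|/4$, then (2.3) holds. Otherwise $S_\tau\ge b\|g\|^2$, and (2.4) holds. ∎

From now on, constants may also depend on $\mu_1$.

**Theorem 3.3** *Let Assumptions 3.1 and 3.2 hold, and let the sample lie in the event of Theorem 3.2. Run Algorithm 1 from any nonstationary $\omega_0$, and put $\bar\gamma=\sqrt{2L(F(\omega_0)-\inf F)}$. There is $C=C(\phi,\sigma,\mu_1)$ such that, almost surely, for all $0<\varepsilon\le\bar\gamma$,*

$$\#\{k\ge0:\|\nabla F(\omega_k)\|>\varepsilon\}\le\frac{(\log m)^C}\delta\log\frac{2\bar\gamma}\varepsilon. \tag{3.14}$$

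*In particular, a point with gradient norm at most $\varepsilon$ is found with an expected number $O\big(m(\log m)^C\delta^{-1}\log(2\bar\gamma/\varepsilon)\big)$ of sample values and gradients. Almost surely the iterates converge to a nondegenerate stationary point $\omega_*$, and*
$$\limsup_{k\to\infty}\|\omega_k-\omega_*\|^{1/k}\le1-\frac\delta{(\log m)^C}.$$

**Proof** Put $\gamma_k=\|\nabla F(\omega_k)\|$. The values $F(\omega_k)$ do not increase, so $\gamma_k\le\bar\gamma$ by smoothness. Call iteration $k$ a *contraction step* if (2.3) holds, and a *decrease step* otherwise.

Fix $\gamma>0$ and consider the decrease steps with $\gamma/2<\gamma_k\le\gamma$. By (2.4), their values $F(\omega_k)$ differ pairwise by at least $\alpha b\gamma^2/8$. By (2.2), these values lie within $\Omega\gamma^2$ of $\mathcal V$. Their number is therefore at most
$$|\mathcal V|\Big(1+\frac{16\Omega}{\alpha b}\Big)\lesssim\frac1\delta .$$
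Summing over dyadic $\gamma$, the number $n_1$ of decrease steps with $\gamma_k>\varepsilon/(2b)$ satisfies $n_1\lesssim\delta^{-1}\log(2\bar\gamma/\varepsilon)$.

Let $h_k=\max\{0,\lceil\log_2(\gamma_k/\varepsilon)\rceil\}$. A contraction step never raises $h_k$, and lowers it by at least $1$ when $\gamma_k>\varepsilon$. By (3.13), a decrease step raises it by at most $\lceil\log_2(2b)\rceil$, and not at all when $\gamma_k\le\varepsilon/(2b)$. So at most $h_0+n_1\lceil\log_2(2b)\rceil$ contraction steps have $\gamma_k>\varepsilon$. This proves (3.14), and Lemma 3.5 gives the expected cost.

Integrating (3.14) over $\varepsilon\in(0,\bar\gamma]$ gives $\sum_k\gamma_k<\infty$. By (3.13), the iterates converge to a stationary point $\omega_*$. It is nondegenerate because $\lambda>0$. There are finitely many stationary points, so from some index $k_0$ on, (3.12) holds for $\omega_k$ with this $\omega_*$.

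Let $\Delta_k=F(\omega_k)-F(\omega_*)\ge0$. By (2.4) and (3.12), each decrease step with $k\ge k_0$ satisfies
$$\Delta_{k+1}\le e^{-\alpha b\lambda}\Delta_k,\qquad\gamma_k^2\le\frac{2\Delta_k}{\alpha b}.$$
Suppose that $j$ of the $n$ iterations starting at $k_0$ are decrease steps. Then
$$\gamma_{k_0+n}\le(4b)^j2^{-n}\gamma_{k_0}.$$
If $j\ge1$, considering the last decrease step also gives
$$\gamma_{k_0+n}^2\le\frac{8b}\alpha e^{-\alpha b\lambda(j-1)}\Delta_{k_0}.$$
Use the first bound when $j\le n/(2\log_2(4b))$ and the second otherwise. We obtain
$$\limsup_k\gamma_k^{1/k}\le\max\Big\{2^{-1/2},\ \exp\Big(-\frac{\alpha b\lambda}{4\log_2(4b)}\Big)\Big\}.$$
Since $\delta\lesssim b\lambda$ and $\|\omega_k-\omega_*\|\le\gamma_k/\lambda$, the last claim follows. ∎

The direction enters only through (1.4). The theorem therefore holds, with $C$ depending on $\Lambda$, for every direction rule that has these two properties.

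## 4 Applications in machine learning models

The three losses below are bounded and holomorphic on $|\operatorname{Im}z|<1$ and have $\phi'<0$. Only the second part of (3.1) needs checking. Features of norm at most $B$ are covered by rescaling, which replaces $\sigma$ by $\sigma/B^2$.

**Model 1: non-convex support vector machine.** For $\phi(z)=1-\tanh z$ we have $z\phi''/\phi'=-2z\tanh z\le0$.

**Model 2: sigmoid empirical risk.** For $\phi(z)=1/(1+e^z)$ we have $z\phi''/\phi'=-z\tanh(z/2)\le0$.

**Model 3: least squares with a logistic neuron.** For $\phi(z)=(1+e^z)^{-2}$ we have $z\phi''/\phi'=z(1-2e^z)/(1+e^z)$. This is positive only on $(-\log2,0)$, where it is less than $(\log2)/2$.

Models 1 and 2 are the test models of Ouyang et al. (2024). Model 3 is the classification loss of Mei et al. (2018), here with regularization and with no assumption on how the labels arise. Theorems 3.1–3.3 apply to all three.

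Condition (3.1) cannot simply be dropped. Suppose that $z_0>0$, $\phi'(z_0)<0$ and $z_0\phi''(z_0)=\phi'(z_0)$. Take $d=1$, $a\equiv1$ and $\sigma=-\phi'(z_0)/z_0$. Then $z_0$ is a degenerate stationary point of $F$ for every $m$.

Finally, the powers of $m$ in Theorems 3.1 and 3.2 are optimal.

**Proposition 4.1** *Consider Model 1.*

*(a) For each $\sigma\le1/100$ there are a distribution on the unit ball of $\mathbb R^3$ and a constant $C$ with the following property. For every $\delta\in(0,1)$ and all large $m$, with probability at least $1-\delta$, the function $F$ has a saddle point and the smallest Hessian eigenvalue at every local minimizer lies in $(0,C/(\delta\sqrt m)]$. On this event (1.2) fails, and (2.2) with any finite set $\mathcal V$ requires $\Omega\ge\delta\sqrt m/(2C)$.*

*(b) There are $\sigma>0$ and a distribution on $[-1,1]$ such that $\Pr(\lambda(F)=0)\ge c/\sqrt m$ for all even $m$.*

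**Proof** (a) Let $a=(1,0,0)/\sqrt2$ with probability $2/3$. Otherwise let $a=(-1,\cos\vartheta,\sin\vartheta)/\sqrt2$ with $\vartheta$ uniform on $[0,2\pi)$. The risk $R=R_\pi$ is invariant under rotations about the first axis, and
$$R(\sqrt2z,0,0)=1-\tfrac13\tanh z+\sigma z^2 .$$
Its only stationary point on the axis satisfies $z\cosh^2z=1/(6\sigma)$, so $z>3/2$. The Hessian there has a positive axial eigenvalue and the double transverse eigenvalue $\sigma(1-z\tanh z)<0$.

Let $\xi$ be the $C^2$ norm of $F-R$ on the ball of radius $R_0+1$. Every derivative of $F-R$ is an average of bounded centered variables, so $E\|F-R\|_{H^4}^2\le C/m$ on that ball. The Sobolev embedding $H^4\subset C^2$ in dimension three gives $\xi\le C/(\delta\sqrt m)$ with probability at least $1-\delta/2$.

When $\xi$ is small, the nondegenerate saddle of $R$ persists in $F$. Also, every local minimizer of $F$ is at distance at least $c$ from the axis. Otherwise compactness would give a stationary point of $R$ on the axis with positive semidefinite Hessian.

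Let $J$ generate the rotations. Invariance gives $\nabla^2R(\omega)J\omega=J\nabla R(\omega)$. At a local minimizer of $F$ we have $\|\nabla R\|\le\xi$ and $\|J\omega\|\ge c$, so the smallest eigenvalue $\eta$ of $\nabla^2F$ is at most $C\xi$. By Theorem 3.1, for large $m$ all these eigenvalues are positive with probability at least $1-\delta/2$.

Now suppose that (2.2) holds with $\mathcal V$ finite. The value of $F$ at a local minimizer belongs to $\mathcal V$. Moving a distance $h\to0$ along the eigenvector for $\eta$ gives $\eta h^2/2\le\Omega\eta^2h^2+o(h^2)$. Hence $\Omega\ge1/(2\eta)$.

(b) Let $a$ be uniform on $\{-1,1/2\}$. For $\omega>0$,
$$R_\pi'(\omega)=\omega(\sigma-q(\omega)),\qquad q(\omega)=\frac{\operatorname{sech}^2(\omega/2)-2\operatorname{sech}^2\omega}{4\omega}.$$
The function $q$ is negative near $0$, positive for large $\omega$, and tends to $0$ at infinity. Take $\sigma=\max_{\omega>0}q(\omega)$. Both $R_\pi'$ and $R_\pi''$ vanish at the maximizer. For even $m$, we have $F=R_\pi$ with probability $\binom m{m/2}2^{-m}\ge c/\sqrt m$. ∎

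## 5 Conclusion

For sigmoid classification with fixed regularization and independent bounded samples, the PL assumption can be replaced by a theorem. With high probability, sampling noise makes every stationary point nondegenerate at the scale $m^{-1/2}$, up to logarithmic factors, and yields a PL inequality with polylogarithmically many levels. This scale is optimal. It is also large enough for a variance-reduced three-term conjugate gradient method to converge linearly, at a cost per digit of accuracy that is nearly linear in $m$.

Two limitations remain. The limit in Theorem 3.3 is a nondegenerate stationary point, and we do not show that it is a minimizer. The proof also gives no polynomial control in $1/\sigma$, so the case in which the regularization decreases polynomially with $m$ is not covered.

## References

Allen-Zhu, Z., Hazan, E.: Variance reduction for faster non-convex optimization. In: International Conference on Machine Learning (2016)

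Anagnostides, I., Sandholm, T.: Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636 (2024)

Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)

Cortild, D., Cartis, C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026)

Daneshmand, H., Kohler, J., Lucchi, A., Hofmann, T.: Escaping saddles with stochastic gradients. In: International Conference on Machine Learning (2018)

Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. Adv. Neural Inf. Process. Syst. **31** (2018)

Foster, D.J., Sekhari, A., Sridharan, K.: Uniform convergence of gradients for non-convex learning and optimization. Adv. Neural Inf. Process. Syst. **31** (2018)

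Huang, R., Qin, Y., Liu, K., Yuan, G.: Biased stochastic conjugate gradient algorithm with adaptive step size for nonconvex problems. Expert Syst. Appl., 121556 (2023)

Jin, X.B., Zhang, X.Y., Huang, K., et al.: Stochastic conjugate gradient algorithm with variance reduction. IEEE Trans. Neural Netw. Learn. Syst. **30**(5), 1360–1369 (2018)

Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In: ECML PKDD, pp. 795–811 (2016)

Kou, C., Yang, H.: A mini-batch stochastic conjugate gradient algorithm with variance reduction. J. Glob. Optim. **87** (2022)

Li, Z., Bao, H., Zhang, X., Richtárik, P.: PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. In: International Conference on Machine Learning (2021)

Mei, S., Bai, Y., Montanari, A.: The landscape of empirical risk for nonconvex losses. Ann. Stat. **46**(6A), 2747–2774 (2018)

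Montanari, A., Saeed, B.: Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969 (2026)

Nguyen, L.M., Liu, J., Scheinberg, K., Takáč, M.: SARAH: a novel method for machine learning problems using stochastic recursive gradient. In: International Conference on Machine Learning, pp. 2613–2621 (2017)

Ouyang, C., Lu, C., Zhao, X., Huang, R., Yuan, G., Jiang, Y.: Stochastic three-term conjugate gradient method with variance technique for non-convex learning. Stat. Comput. **34**, 107 (2024)

Peng, Y., Tang, Z., Jia, W.: Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045 (2026)

Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**(4), 1679–1706 (1994)

Qu, C., Li, Y., Xu, H.: Fast global convergence via landscape of empirical loss. arXiv:1802.04617 (2018)

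Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)

Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer (2004)

Zaitsev, A.Yu.: On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions. Probab. Theory Relat. Fields **74**, 535–566 (1987)

Zhang, L., Zhou, W., Li, D.: Some descent three-term conjugate gradient methods and their global convergence. Optim. Methods Softw. **22**(4), 697–711 (2007)
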